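# Keeping the Christofides Ratio: A (1/2 + ε)-Additive Polynomial Kernel for ATSP Parameterized by a Vertex Cover of the Asymmetric Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preprocessing for metric ATSP, where the parameter $z$ is the size of a vertex cover of the asymmetric edges. Behrendt et al. gave a linear kernel that turns a $\gamma$-approximate tour of the kernel into a $(\gamma+1.5)$-approximate tour of the input. We ask how small this additive loss can be for a kernel of polynomial size. For every fixed $\varepsilon>0$, we give a deterministic kernelization with loss $\frac12+\varepsilon$ and $(z+2)^{C(\varepsilon)}$ vertices. Solving the kernel exactly thus recovers the ratio of Christofides up to $\varepsilon$. Any loss $a<\frac12$ would give a polynomial $(1+a)$-approximation for symmetric TSP. The proof cuts the symmetric part of the instance into few pieces with at most two ports each, and extends the Christofides algorithm to tours that cross a piece many times in one direction.

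## 1 Introduction

An instance of the metric asymmetric traveling salesman problem (ATSP) may owe all of its asymmetry to a few cities. One would then like to settle the symmetric bulk in polynomial time and pass only a small instance to an expensive solver. This paper shows that doing so costs hardly more than the error the Christofides algorithm already makes on symmetric instances (TSP).

### 1.1 Motivation

Behrendt, Casel, Friedrich, Lagodzinski, Löser and Wilhelm [3] measure asymmetry by the size $z$ of a set $Z$ that meets every pair $u,v$ with $c(u,v)\ne c(v,u)$. They introduce *additive* lossy kernels and give one with $z+1$ vertices and loss $1.5$. It glues a tour through $Z$ to a Christofides tour of the remaining cities, and they show that its analysis is tight.

The loss has two sources. One half comes from the matching in the Christofides algorithm. A further full optimum is lost because the two tours are planned separately. Must a small kernel pay this second part?

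The difficulty is that the vertices of $Z$ can force a tour to cross the same symmetric region many times in the same direction. If the cities of the region lie along many parallel roads, these crossings are free, since the roads have to be driven anyway. If they lie along one road, every additional crossing is paid in full. A kernel has to retain this information for all the ways of visiting $Z$, and the kernelization has no time to enumerate them.

### 1.2 Related Work

The ratio $\frac32$ for TSP [5] has been improved only by minute constants, starting with about $10^{-36}$ by Karlin, Klein and Oveis Gharan [13]. For general ATSP, the ratio $22+\varepsilon$ of Traub and Vygen [15] was recently lowered to below $15$ [18] and to about $12.26$ [11].

Traub, Vygen and Zenklusen [17] reduce path problems with a constant number of terminals to TSP, see also [16]. After guessing the neighbors of $Z$, this gives the ratio of TSP up to $\varepsilon$ for constant $z$. The exponent of the runtime depends on $z$, so no kernel results. Deppert, Kaul and Mnich [7] give a parameterized $(\frac32+\varepsilon)$-approximation for symmetric TSP with several depots.

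Lossy kernels are due to Lokshtanov et al. [14]. Van Bevern, Fluschnik and Tsidulko [4] obtain them for the rural postman problem, with a size that depends on the number of odd-degree vertices as well as the number of components. For our parameter, we know of no improvement on the loss $1.5$ of [3].

We borrow several ideas.

- Paying for the reversal of half of the directed segments goes back to the stacker crane algorithm of Frederickson, Hecht and Kim [10].
- Our linear program is the standard one for many $s$–$t$ walks, see Christalla and Traub [6].
- Passing through a laminar family while entering each set only once is familiar from ATSP [15].
- Ports play the role of Arora's portals [1]. Azarmehr and Behnezhad [2] cut a metric into ball and interval cells for sublinear-time algorithms.
- Section 4 is modeled on the split of a set of finite length into a rectifiable and a purely unrectifiable part. It uses Vitali covering, the rising sun argument, and telescoping of polygon lengths as in Jones [12].

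### 1.3 Our Results

Our main result, Theorem 5.2, is a $(\frac12+\varepsilon)$-additive kernelization of polynomial size for parameter $z$, for every fixed $\varepsilon>0$.

Section 3 treats a single region with two ports. It shows that for the fractional price of covering the region by $2m$ crossings, one can buy a connected subgraph containing $m$ disjoint crossings. Section 4 shows that the symmetric part of any instance splits into polynomially many such regions at negligible cost, with no assumption on dimension. Section 5 replaces each region by a small gadget. Section 6 allows mild asymmetry outside $Z$.

The exponent of our kernel size is $2^{\mathrm{poly}(1/\varepsilon)}$, so the result does not compete with the linear kernel of [3] in practice. Most proofs are given in Appendix A.

## 2 Preliminaries

An instance is a complete directed graph $G=(V,E,c)$ with non-negative rational costs that satisfy the triangle inequality. We write $c^*(G)$ for the cost of an optimal tour. A *trail* is any sequence of vertices. A multiset of edges that connects $V$ (ignoring directions) and has equal in- and out-degree everywhere can be shortcut to a tour, so we also call it a tour. For a multiset or vector $x$ of edges, $\mathrm{in}_x(S)$ is the amount entering the set $S$.

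Throughout, $Z$ is a given vertex cover of the asymmetric edges, $z=|Z|$ and $U=V\setminus Z$. Hence $c$ is symmetric on $U$. We may assume $z\geq1$ and $U\neq\emptyset$. Since vertex cover has a 2-approximation, our results also hold when $z$ is the minimum size of such a cover.

An *$a$-additive kernelization* [3] consists of two polynomial algorithms. The first maps $G$ to a metric ATSP instance $G'$ whose size is bounded in terms of $z$. The second turns any $\gamma$-approximate tour of $G'$ into a $(\gamma+a)$-approximate tour of $G$. As in [3], size means number of vertices.

We fix a power of two $\delta\le 2^{-7}$. Constants in $O(\cdot)$ are absolute, and runtimes are polynomial for fixed $\delta$.

We use two classical facts about a vector $x\ge0$ on a symmetric metric instance.

- If $\mathrm{in}_x(S)\ge1$ for all nonempty $S$ avoiding a fixed root, then a minimum spanning tree costs at most $c(x)$ [8].
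- If every cut carries at least $2$, counting both directions, then every even vertex set has a perfect matching of cost at most $c(x)/2$ [9].

We also need the following.

**Theorem 2.1 ([17]).** *Let $s\ne t$ be vertices of a symmetric metric instance, and let $L$ be the least cost of a spanning $s$–$t$ trail. A spanning $s$–$t$ trail of cost at most $(\frac32+\delta)L-\frac12c(s,t)$ can be found in polynomial time.*

In the numbering of the first arXiv version, Theorem 25 of [17] gives the ratio $b=\frac32+\frac\delta2$ for $\Phi$-TSP with bounded interfaces. Theorem 12 there then gives cost at most $(b+\frac\delta2(b-1))L-(b-1)c(s,t)$, which implies the stated bound.

## 3 Christofides Algorithm with Many Crossings

Let $X\subseteq U$ have two *ports* $s,t\in X$ with $h=c(s,t)>0$. For $j\in\mathbb Z$, a *$j$-route* is a multiset of edges in $X$ that connects $X$, such that out-degree minus in-degree is $j$ at $s$, $-j$ at $t$, and $0$ elsewhere. Let $L(j)=L(-j)$ be the least cost of a $j$-route. For real $j\ge1$, we use the relaxation

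$$g(j)=\min\{c(x)\mid x\ge0 \text{ is an } s\text{–}t \text{ flow of value } j \text{ in } X,\ \ \mathrm{in}_x(S)\ge1 \text{ for } \emptyset\ne S\subseteq X\setminus\{s\}\}.$$

Flows may contain cycles. The program can be solved in polynomial time.

**Lemma 3.1.** *The function $g$ is convex with slopes in $[0,h]$. We have $jh\le g(j)\le L(j)$ for integers $j\ge1$, and $g(2)\le L(0)$. A minimum spanning tree of $X$ costs at most $g(1)$, and every even subset of $X$ has a perfect matching of cost at most $g(2)/2$.*

A spanning tree supports only one crossing. To get more, we round $x/2$ to an integral flow and complete it by Kruskal's algorithm. Cost is wasted whenever the flow enters one of Kruskal's components a second time. If $\mathrm{in}_x(S)<2$, we can insist that the component $S$ is entered at most once. Otherwise $1+\mathrm{in}_x(S)/2\le \mathrm{in}_x(S)$, so $x$ pays for the waste. This gives:

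**Lemma 3.2.** *For every integer $m\ge1$, one can compute a connected undirected multigraph on $X$ that contains $m$ edge-disjoint $s$–$t$ paths and costs at most $g(2m)$.*

Adding a matching turns this multigraph into a route. For the kernel, we summarize the costs of these routes by numbers $h=a_1\ge a_2\ge\dots\ge a_J\ge0$, which define the *price*

$$M(j)=|j|h+\sum_{|j|<l\le J}a_l\quad(j\ne0),\qquad M(0)=M(2).$$

**Lemma 3.3.** *Given an integer $J\ge2$, one can compute such numbers $a_l$ and a number $K$ with the following properties.*

- *(a) For every $j\in\mathbb Z$, a $j$-route of cost at most $M(j)+K$ can be computed.*
- *(b) $M(j)\le L(j)$ for $|j|\le J$.*
- *(c) $\frac12M(\lfloor j/2\rfloor)+\frac12M(\lceil j/2\rceil)+K\le(\frac32+\delta)L(j)$ for $|j|\le J$.*

*The runtimes are polynomial in the input size, $J$ and $|j|$.*

We also allow sets with a single port $s=t$, for which only $j=0$ occurs. Then (a)–(c) hold with $M(0)=0$ and $K$ the cost of a Christofides tour of $X$.

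## 4 Pieces with Two Ports

A *decomposition* partitions $U$ into a set $D$ of *discarded* vertices and *pieces*. Each piece has one port, or two ports at positive distance. A *conforming tour* is a tour of $V\setminus D$ that consists of one $j_X$-route for each piece $X$ and a multiset $H$ of edges among $Z$ and the ports.

To find the pieces, we assign masses to the vertices. Let $W\le c^*(G)$ be the cost of a minimum spanning tree of $U$. If $W=0$, then $U$ can serve as a single piece with one port, so assume $W>0$. Root the tree. The root gets mass $W$, and every other vertex gets the cost of the edge to its parent. We write $\mu$ for mass, so $\mu(U)=2W$.

Let $B(x,r)$ and $B(A,r)$ be the sets of vertices of $U$ at distance at most $r$ from a vertex $x$ and a set $A$. Following parents from $x$ until we leave the ball or reach the root shows that

$$\mu(B(x,r))\ge r\qquad\text{for } r\le W. \tag{1}$$

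Consequently, for $r\le W$,

$$\text{a subset of } U \text{ with pairwise distances above } r \text{ has at most } 4W/r \text{ vertices.} \tag{2}$$

A *scale* is a number $2^{-i}W$ with $i\in\mathbb N$. We look for balls in which almost all mass lies close to a line. Given $x,o\in U$ and a scale $r$, say that $u,v\in B(x,3r)$ *conflict* if

$$c(u,v)>|c(o,u)-c(o,v)|+\delta^5r .$$

We call $x$ *flat at scale $r$* if both of the following hold:

- $\mu(B(x,3r))\le30\,\mu(B(x,r))$.
- For some $o$, a fixed 2-approximation for weighted vertex cover covers all conflicts by a set of mass at most $\delta\,\mu(B(x,r))$.

Flatness can be tested in polynomial time.

Around a flat vertex we can cut out a thin tube and slice it into pieces with two ports. Elsewhere, short edges turn out to be useless for making progress. Put $\eta=\delta^6$, and let $c_{>\rho}(\pi)$ be the total cost of the edges of a trail $\pi$ that cost more than $\rho$.

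**Lemma 4.1.** *There is an integer $C=2^{\mathrm{poly}(1/\delta)}\geq 2$ with the following property. Let $\sigma\le\eta W$ be a scale and $\sigma'=W(\sigma/W)^C$. Let $\pi$ be a trail in $U$ from $a$ to $b$, none of whose vertices is flat at a scale in $[\sigma',\sigma]$. Then*

$$c(a,b)\le c_{>\sigma'}(\pi)+\delta\,c(\pi)+\sigma .$$

In a region without flat vertices, the long edges of a tour therefore pay for passing through, while its short edges pay for visiting the cities. The two tasks can be separated, and one port is enough. Combining both cases gives the decomposition.

**Theorem 4.2.** *In polynomial time, one can compute a decomposition and an integer $J\ge2$ such that:*

- *(a) Both $J$ and the number of pieces are at most $(z+2)^{2^{\mathrm{poly}(1/\delta)}}$.*
- *(b) Every tour of $V\setminus D$ can be extended to $V$ at additional cost $O(\delta)c^*(G)$.*
- *(c) Some conforming tour costs at most $(1+O(\delta))c^*(G)$ and has $|j_X|\le J$ for all pieces $X$.*

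## 5 The Additive Kernel

We represent each piece with two ports by a *gadget* that charges the price $M$. It has *joints* $s=v_0,v_1,\dots,v_{1/\delta}=t$. Between $v_{i-1}$ and $v_i$ lies a *block* of $J$ new vertices $w_1,\dots,w_J$. The vertex $w_l$ is joined to $v_{i-1}$ at cost $\delta a_l/2$ and to $v_i$ at cost $\delta(h-a_l/2)$, in both directions.

Crossing a block costs $\delta h$ and visits one $w_l$ on the way. Visiting $w_l$ without crossing costs at least $\delta a_l$.

**Lemma 5.1.** *For every $j\in\mathbb Z$, the gadget contains a $j$-route of cost $M(j)$. Conversely, let the gadget be attached to a graph at $s$ and $t$ only, and let a closed trail visit all vertices. If its gadget edges carry net flow $j$ from $s$ to $t$, then they cost at least $(1-\delta)M(j)$.*

The **kernelization algorithm** applies Theorem 4.2, and then Lemma 3.3 to each piece. It keeps the subgraph of $G$ induced by $Z$ and the ports, attaches the gadgets, and returns the metric closure $G'$.

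The **lifting algorithm** expands a tour of $G'$ into shortest paths. For every piece $X$, it reads off the net flow $j$ through the gadget and replaces the gadget edges by the $j$-route from Lemma 3.3(a). Pieces with one port receive their $0$-route. It then inserts $D$. Finally, it returns the better of this tour and a 23-approximation for $G$ [15].

Lemma 3.3(c) provides only half of the crossings that an optimal tour makes. The analysis compensates by cancelling half of the tour's other connections.

**Theorem 5.2.** *For every fixed $\varepsilon\in(0,1]$, metric ATSP has a deterministic $(\frac12+\varepsilon)$-additive kernelization with at most $(z+2)^{2^{\mathrm{poly}(1/\varepsilon)}}$ vertices, where $z$ is the size of a vertex cover of the asymmetric edges.*

*Proof.* The size bound follows from Theorem 4.2(a), as we will take $\delta=\Theta(\varepsilon)$. Let $K=\sum_XK_X$. Consider the conforming tour from Theorem 4.2(c), and call its cost $\Lambda$. Replacing its routes by gadget routes and using Lemma 3.3(b) gives

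$$c^*(G')\le \Lambda. \tag{3}$$

We construct a second tour of $G'$. Following an Euler circuit of the conforming tour, split $H$ into *links*: trails from a port to a port whose inner vertices lie in $Z$. Define a circulation $f$ on the ports. It has one arc of value $1$ for each link, and an arc from $s_X$ to $t_X$ of value $j_X$, possibly negative, for each piece.

By integrality of flows, $f/2$ is the expectation of a random integral circulation $f'$ that rounds each entry of $f/2$ up or down. Take all links, and in each gadget a route whose value is given by $f'$. For each link from $a$ to $b$ on which $f'$ is $0$, also add the edge $(b,a)$. The result is balanced because $f'$ is a circulation. It is connected because all links are present and all routes are connected.

A link is cancelled with probability $\frac12$. Since ports lie in $U$, the added edge costs $c(b,a)=c(a,b)$, which is at most the cost of the link. Taking expectations and using Lemma 3.3(c),

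$$c^*(G')+K\le\tfrac32c(H)+(\tfrac32+\delta)\sum_XL_X(j_X)\le(\tfrac32+\delta)\Lambda. \tag{4}$$

Now lift a $\gamma$-approximate tour of $G'$. The replacements preserve balance and connectivity. By Lemmas 5.1 and 3.3(a), the cost before inserting $D$ is at most

$$\frac{\gamma\,c^*(G')}{1-\delta}+K=\Big(\frac{\gamma}{1-\delta}-1\Big)c^*(G')+\big(c^*(G')+K\big)\le\Big(\frac{\gamma}{1-\delta}+\frac12+\delta\Big)\Lambda,$$

where we used (3) and (4). The final cost is thus at most $(\gamma+\frac12+O(\gamma\delta))c^*(G)$. For $\gamma\le23$, a suitable $\delta=\Theta(\varepsilon)$ gives the claim. For $\gamma>23$, the second candidate tour does. ∎

Solving the kernel by the Held–Karp dynamic program gives the following.

**Corollary 5.3.** *For fixed $\varepsilon>0$, metric ATSP can be $(\frac32+\varepsilon)$-approximated in time $2^{\mathrm{poly}(z)}$ times a polynomial in the input size.*

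There is little room to lower the constant. A symmetric instance has parameter $0$, so its kernel has constant size and can be solved exactly. Hence an $a$-additive kernelization of any size yields a polynomial $(1+a)$-approximation for TSP. For example, a loss of $0.49$ would give a $1.49$-approximation, far beyond what is known.

## 6 Trading Approximation Quality for Kernel Size

For $\beta\ge1$, call a pair *$\beta$-asymmetric* if one direction costs more than $\beta$ times the other. Suppose that $Z$ covers only these pairs, and let $z_\beta=|Z|$.

Give each pair in $U$ the larger of its two costs, multiply all other costs by $\beta$, and take the metric closure $\tilde c$. Then $c\le\tilde c\le\beta c$. A trail from $a\in U$ through $Z$ to $b\in U$ now costs at least $\beta c(a,b)$, which is no less than the new symmetric edge between $a$ and $b$. So $\tilde c$ is symmetric on $U$, and Theorem 5.2 applies to it.

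**Corollary 6.1.** *For fixed $\varepsilon>0$ and rational $\beta\ge1$, metric ATSP has a kernel with $\mathrm{poly}(z_\beta)$ vertices whose $\gamma$-approximate tours lift to $\beta(\gamma+\frac12+\varepsilon)$-approximate tours.*

For $\gamma=1$, $\beta<\frac73$ and small $\varepsilon$, this is below the ratio $\frac74+\frac34\beta$ of the relaxed kernel in [3].

## A Omitted Proofs

### Proof of Lemma 3.1

The value of a linear program is convex in its right-hand side. Adding flow on the edge $(s,t)$ shows that the slopes are at most $h$.

To see that they are non-negative, let $x$ be feasible for $j'>j\ge1$. Mix $x$ with its reversal to obtain a flow of value $j$ and the same cost. Sets avoiding both ports keep their inflow, and sets containing $t$ but not $s$ have inflow at least $j$. So $g(j)\le g(j')$.

Every flow of value $j$ costs at least $jh$. A $j$-route with $j\ge1$ is feasible, because it is connected and enters each set avoiding $s$ at least as often as it leaves it. A $0$-route becomes a $2$-route when we reverse the part of an Euler circuit that leads from $t$ back to $s$.

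The last two claims follow from the facts in Section 2. For the matching, note that a feasible $x$ for $j=2$ puts at least $2$ on every cut. ∎

### Proof of Lemma 3.2

Let $T$ be a minimum spanning tree of $X$. For $\theta\ge0$, a *$\theta$-component* is a component of the graph of edges of cost at most $\theta$. Each one induces a subtree of $T$. Let $\mathcal L$ be the laminar family of all such components that avoid $s$. For $S\in\mathcal L$, let $y_S$ be the length of the interval of values $\theta$ for which $S$ is a $\theta$-component. Define

$$\bar c(e)=c(e)-\sum_{S\in\mathcal L:\ e\text{ enters }S}y_S .$$

The ends of $e$ are separated only when $\theta<c(e)$, so $\bar c\ge0$. An edge of $T$ inside a member of $\mathcal L$ enters a member for every $\theta<c(e)$. It therefore has $\bar c(e)=0$ in both directions.

Let $P$ be a multiset union of directed $s$–$t$ paths. Contracting its vertices and running Kruskal's algorithm connects $X$ at additional cost $\sum_{S\cap V(P)=\emptyset}y_S$. The resulting multigraph $F$ thus costs

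$$c(F)=\bar c(P)+\sum_{S\in\mathcal L}y_S\max\{1,\mathrm{in}_P(S)\}. \tag{5}$$

It remains to choose $P$. Let $x$ attain $g(2m)$. Call $S\in\mathcal L$ *small* if $\mathrm{in}_x(S)<2$. Small sets avoid $t$. Let $\mathcal L'$ consist of the members that are not contained in a small set, and put

$$\hat c(e)=\bar c(e)+\sum_{S\in\mathcal L':\ e\text{ enters }S}y_S .$$

Contract the maximal small sets to nodes of capacity $1$. Then $x/2$ induces a feasible flow of value $m$. An integral minimum cost flow therefore gives $m$ paths of total $\hat c$-cost at most $\hat c(x)/2$.

Within each contracted set that is used, join the entry vertex to the exit vertex along $T$. These edges have $\hat c$-cost $0$. Call the result $P$. A member of $\mathcal L\setminus\mathcal L'$ is a subtree of a contracted set, so $P$ enters it at most once. By (5),

$$c(F)\le\hat c(P)+\sum_{S\in\mathcal L}y_S\le\frac{\bar c(x)}2+\sum_{S\in\mathcal L'}y_S\Big(1+\frac{\mathrm{in}_x(S)}2\Big)+\sum_{S\in\mathcal L\setminus\mathcal L'}y_S .$$

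We have $\mathrm{in}_x\ge2$ on $\mathcal L'$ and $\mathrm{in}_x\ge1$ on $\mathcal L$. Hence $c(F)\le\bar c(x)+\sum_Sy_S\,\mathrm{in}_x(S)=c(x)$. ∎

### Proof of Lemma 3.3

Let $i\geq 1$, and take a connected multigraph on $X$ with at least $i-1$ edge-disjoint $s$–$t$ paths. Add a cheapest matching after which the odd-degree vertices are $s,t$ if $i$ is odd, and none if $i$ is even. Every $s$–$t$ cut now has the parity of $i$, and so has at least $i$ edges. Orient $i$ edge-disjoint paths from $s$ to $t$, and orient the remaining edges along cycles. This is an $i$-route.

By Lemmas 3.1 and 3.2, we obtain $i$-routes of cost at most

$$g(1)+\tfrac12g(2)\quad(i=1,2),\qquad g(2i-2)+\tfrac12g(2)\quad(i\ge3). \tag{6}$$

Put $\lambda=g(2)-g(1)\in[0,h]$. Let $u$ be the cost of the better of the $1$-routes from (6) and Theorem 2.1. Define

$$\Delta=\max\{0,\ u-\tfrac32g(1)+\tfrac\lambda2\},$$

$$p(1)=\tfrac32g(1)-\tfrac\lambda2+\Delta,\qquad p(i)=\tfrac32g(2i-2)-\lambda+\Delta\quad(i\ge2).$$

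By (6), $\Delta\le\lambda$.

For each $i\ge1$ we have an $i$-route of cost at most $p(i)$. Indeed, $p(1)\ge u$ and $p(2)\ge g(1)+\frac12g(2)$. For $i\ge3$, convexity gives $g(2i-2)-g(2)\ge2\lambda$, so $p(i)$ is at least the bound in (6).

The increments $p(i)-p(i-1)$ equal $\lambda$ for $i=2$ and $\frac32(g(2i-2)-g(2i-4))$ for $i\ge3$. By Lemma 3.1, they are non-decreasing and at least $g(i)-g(i-1)$. Set $a_1=h$ and

$$a_i=h-\min\{h,\ p(i)-p(i-1)\}\quad(2\le i\le J),\qquad K=p(1)-M(1).$$

On positive integers, $M+K$ agrees with $p$ up to some index $i_0\ge1$ and has slope $h$ afterwards. Moreover, $M(i)+K\le p(i)$ for $1\le i\le J$.

(a) For $1\le j\le i_0$, use the routes above. For $j>i_0$, add copies of $(s,t)$ to the $i_0$-route. For $j<0$, reverse all edges. For $j=0$, reorient the $2$-route along an Euler circuit, which is possible because all its degrees are even.

(b) We have $h-a_i\ge g(i)-g(i-1)$ for $2\le i\le J$. So for $1\le j\le J$,

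$$M(j)\le Jh-(g(J)-g(j))\le g(j)\le L(j).$$

Also $M(0)=M(2)\le g(2)\le L(0)$.

(c) We may assume $j\ge0$. Since $\Delta\le\lambda$, we have $p(i)\le\frac32g(2i-2)$ for $i\ge2$. Also $p(1)\le p(2)$.

- For $j=0$, the left side is at most $p(2)\le\frac32g(2)\le\frac32L(0)$.
- For $j\ge2$, both roundings $i$ of $j/2$ satisfy $i\ge1$ and $\max\{2,2i-2\}\le j$. Hence $p(i)\le\frac32g(j)\le\frac32L(j)$.
- For $j=1$, the left side is at most $\frac12(p(1)+p(2))=\max\{\frac32g(1),\,u+\frac\lambda2\}$. By Theorem 2.1 and $\lambda\le h$, this is at most $(\frac32+\delta)L(1)$. ∎

### Proof of Lemma 4.1

We first show that a heavy, almost collinear set contains a flat vertex. Let $C_0=1+(6/\eta)\log_2(1/\eta)$.

**Claim.** *Let $\sigma\le\eta W$ be a scale and $\rho=W(\sigma/W)^{C_0}$. Let finitely many vertices $b_i\in U$ and reals $t_i$ satisfy*

$$\big|c(b_i,b_j)-|t_i-t_j|\big|\le\eta|t_i-t_j|+2\rho. \tag{7}$$

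*If $A=\{b_i\}$ has $\mu(B(A,\rho))\ge\eta\sigma$, then some $b_i$ is flat at a scale in $[\rho,\sigma]$.*

*Proof of the claim.* Let $q=(3/\eta)\log_2(W/\sigma)$ and $r_i=\eta^i\sigma$, so that $r_{2q}=\rho$. The masses of the sets $B(A,r_{2i})$, $0\le i\le q$, lie in $[\eta\sigma,2W]$, while

$$(1+\eta)^q\ge(W/\sigma)^3\ge 2W/(\eta\sigma).$$

So two consecutive masses differ by a factor of at most $1+\eta$. Let $r=r_{2i+1}$ be the radius between them, and let $N=B(A,\eta r)$. Then $\rho\le\eta r$ and

$$\mu(B(A,3r)\setminus N)\le\eta\,\mu(N).$$

Choose a maximal set $Q$ of indices whose values $t_i$ are pairwise at least $r/2$ apart. By (7), the balls $B(b_i,r)$ with $i\in Q$ cover $N$. If two balls $B(b_i,3r)$ and $B(b_j,3r)$ meet, then $|t_i-t_j|<7r$. So each vertex lies in at most $14$ of these larger balls with $i\in Q$, and

$$\sum_{i\in Q}\Big(\mu(B(b_i,3r))+\tfrac1\eta\,\mu(B(b_i,3r)\setminus N)\Big)\le14(2+\eta)\mu(N)\le30\sum_{i\in Q}\mu(B(b_i,r)).$$

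Thus some $x\in A$ satisfies both

$$\mu(B(x,3r))\le30\,\mu(B(x,r))\qquad\text{and}\qquad\mu(B(x,3r)\setminus N)\le30\eta\,\mu(B(x,r)).$$

Among the $b_i$ in $B(x,4r)$, the values $t_i$ differ by at most $9r$, so the error in (7) is at most $11\eta r$. Let $o$ be the one with the least value, say $t_o$.

Take $u,v\in B(x,3r)\cap N$, within $\eta r$ of $b_i$ and $b_j$ respectively. Then $c(o,u)$ is within $12\eta r$ of $t_i-t_o$, and likewise for $v$. Therefore

$$c(u,v)\le|t_i-t_j|+13\eta r\le|c(o,u)-c(o,v)|+37\eta r .$$

As $37\eta\le\delta^5$, the set $B(x,3r)\setminus N$ covers all conflicts. The 2-approximation finds a cover of mass at most $60\eta\,\mu(B(x,r))\le\delta\,\mu(B(x,r))$. This proves the claim.

*Choosing a level.* Put $C=C_0^{1/\eta^2}$, $s_0=\sigma$ and $s_{k+1}=W(s_k/W)^{C_0}$, so that $s_{1/\eta^2}=\sigma'$. Map $U$ into $\ell_\infty$ by $u\mapsto c(u,\cdot)$, which preserves distances. View $\pi$ as a polygonal curve parameterized by length. Remove a final part shorter than $\sigma$, so that the remaining length $\ell$ is a multiple of $\sigma$.

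At level $k$, cut the parameter range into intervals of length $s_k$. The *chord* of an interval is the distance between its two endpoints on the curve. The sum of all chords is non-decreasing in $k$ and at most $\ell$. So for some $k<1/\eta^2$, it grows by at most $\eta^2\ell$ from level $k$ to level $k+1$. Write $\rho=s_{k+1}$.

Call an interval of level $k+1$ *active* if it contains a vertex of $\pi$. Every other interval lies inside an edge of cost above $\rho\ge\sigma'$. It therefore suffices to show that the active chords sum to at most $\delta\ell$. Suppose they do not.

*Finding a line.* For an interval $I$ of level $k$, let $\alpha(I)$ be the sum of its active chords. Let $e(I)\geq 0$ be the sum of all its chords of level $k+1$ minus its own chord. Then

$$\sum_I\Big(\alpha(I)-\frac{\delta}{2\eta^2}\,e(I)\Big)>\frac{\delta\ell}2 .$$

So some $I$ has $\alpha(I)>\delta s_k/2$ and $e(I)<2\eta^2\alpha(I)/\delta$.

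Let $p_0,p_1,\dots$ be the subdivision points of $I$ on the curve. Let $t_i$ be the sum of the first $i$ chords, and put $f_i=t_i-\|p_i-p_0\|$. The sequence $f_i$ is non-decreasing from $0$ to $e(I)$.

Call $i$ *bad* if $f_j-f_i>\eta(t_j-t_i)$ for some $j>i$. Take the first bad $i$ and such a $j$, then the first bad index that is at least $j$, and so on. The resulting ranges have disjoint interiors and contain all chords that start at bad indices. Their total length is at most $e(I)/\eta\le\alpha(I)/2$.

Hence the active chords starting at the other indices sum to more than $\delta s_k/4$. For each such index $i$, pick a vertex $b_i$ of $\pi$ in its interval. For two such indices $i<j$,

$$t_j-t_i\ge\|p_j-p_i\|\ge(t_j-t_i)-(f_j-f_i)\ge(1-\eta)(t_j-t_i).$$

Since $\|b_i-p_i\|\le\rho$, condition (7) holds.

*Counting mass.* From left to right, greedily select among these indices so that the values $t_i$ are at least $5\rho$ apart. Each selection accounts for chords of total length at most $6\rho$. By (7), the selected balls $B(b_i,\rho)$ are disjoint. By (1), their total mass is at least $\delta s_k/24\ge\eta s_k$.

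The claim, applied with $s_k$ in place of $\sigma$, now gives a vertex of $\pi$ that is flat at a scale in $[\sigma',\sigma]$. This is a contradiction. ∎

### Proof of Theorem 4.2

**Scales.** Let $\sigma_0$ be the largest scale not exceeding $\eta W/z$, and let $\sigma_{i+1}=W(\sigma_i/W)^C$. Note that $\sigma_{i+1}\le\eta\sigma_i$. Put $m=5/\delta+1$ and $\sigma_{\min}=\sigma_{m/\delta}$.

Let $F_i$ be the set of vertices that are flat at some scale in $[\sigma_i,\sigma_0]$. These sets grow with $i$. So some $k\in\{0,m,\dots,(1/\delta-1)m\}$ has $\mu(F_{k+m}\setminus F_k)\le2\delta W$. Discard $F_{k+m}\setminus F_k$.

**Tubes.** For each $x\in F_k$, choose a scale $r\in[\sigma_k,\sigma_0]$ at which it is flat. Process these pairs by non-increasing $r$. Select $(x,r)$ if $B(x,r)$ is disjoint from all balls selected before. Then the balls $B(x,2r)$ of the selected pairs cover $F_k$.

For a selected pair with witness $o$, write $\varphi=c(o,\cdot)$. Discard three subsets of $B(x,3r)$:

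1. the cover of the conflicts;
2. the lightest ring $B(x,R+\delta r)\setminus B(x,R)$ with $R\in\{2r,2r+\delta r,\dots,3r-\delta r\}$;
3. the lightest class of vertices, where $u$ is classified by $\lfloor\varphi(u)/(\delta^3r)\rfloor$ modulo $1/\delta$ (empty classes count).

Their total mass is at most $61\delta\,\mu(B(x,r))$. This completes $D$, and $\mu(D)\le124\delta W<W$. In particular, the root is not discarded. Joining every discarded vertex to its parent in both directions proves (b).

The *tube* of a selected pair consists of the vertices of $B(x,R)\setminus D$ that lie in no earlier tube.

A vertex $u$ of this tube has distance more than $\delta r$ from every $v\in U\setminus D$ outside the tube. If $v\notin B(x,R)$, the discarded ring ensures this. Otherwise $v$ belongs to an earlier tube, whose ball does not contain $u$ and whose ring is at least as wide.

The class discarded in step 3 cuts the range of $\varphi$ into intervals. The nonempty parts of the tube in these intervals are its *slabs* $X_1,X_2,\dots$, ordered by $\varphi$. Each slab is a piece. Its ports $s_i$ and $t_i$ minimize and maximize $\varphi$, and we take $s_i=t_i$ if $\varphi$ is constant on the slab. Within the tube,

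$$|\varphi(u)-\varphi(v)|\le c(u,v)\le|\varphi(u)-\varphi(v)|+\delta^5r. \tag{8}$$

So distinct ports have positive distance, and slabs have diameter at most $2\delta^2r$. The values of $\varphi$ on consecutive slabs are at least $\delta^3r$ apart.

**Clusters.** Let $Y$ be the set of vertices of $U\setminus D$ in no tube. None of them is flat at a scale in $[\sigma_{k+m},\sigma_0]$.

A minimum spanning tree $T_Y$ of $Y$ costs at most $2W$. So for one of the $1/\delta$ values $l\in\{k+1,k+6,\dots,k+m-5\}$, its edges with cost in $(\sigma_{l+5},\sigma_l]$ cost at most $2\delta W$ in total. The *clusters* are the components of $Y$ under edges of cost at most $\sigma_l$. Each cluster is a piece with one arbitrary port.

Any two pieces are more than $\sigma_l\ge\sigma_{\min}$ apart, since $\delta^3\sigma_k>\sigma_{k+1}$. By (2), there are at most $4W/\sigma_{\min}$ pieces. Set

$$J=2z+\lceil(z+2)W/\sigma_{\min}\rceil .$$

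As $W/\sigma_{\min}\le(2z/\eta)^{C^{m/\delta}}$, this proves (a). All steps take polynomial time.

It remains to prove (c). Let $\tau$ be an optimal tour with the vertices of $D$ skipped. A *run* is a maximal subpath of $\tau$ within one tube or one cluster.

**Runs in tubes.** Replace an edge from $u\in X_a$ to $v\in X_b$ in the same tube, where $a<b$, by the trail

$$u,\ t_a,\ s_{a+1},\ t_{a+1},\ \dots,\ s_b,\ v .$$

For $a>b$, use the reverse of the trail from $v$ to $u$. The trail is monotone in $\varphi$ and has at most $3|b-a|$ edges, while $c(u,v)\ge|b-a|\delta^3r$. By (8), it costs at most $(1+\delta)c(u,v)$.

Next, extend each run at both ends to a port of the slab containing that end. For the lowest and the highest slab that the run visits, also set aside the two edges between its ports. These additions cost at most $16\delta^2r$ per run. The edge of $\tau$ after a run either ends in $Z$ or costs more than $\delta r$. So the total is at most

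$$16\delta\,c(\tau)+16\delta^2z\sigma_0=O(\delta)c^*(G).$$

The edges inside a slab now form port-to-port trails that visit the whole slab. They also connect its ports. Indeed, take any run that visits the slab. Either the slab is its lowest or highest, or the run passes through it from one port to the other. So these edges form a route.

**Runs in clusters.** In each cluster $X$, choose a maximal set $Q_X$ that contains the port and has pairwise distances above $\sigma_{l+3}$. By (2), $\sum_X|Q_X|\le4W/\sigma_{l+3}$.

Starting from the port, walk around the doubled tree $T_Y[X]$, and shortcut to a circuit $O_X$ on $Q_X$. Apply Lemma 4.1 with $\sigma=\sigma_{l+4}$ to each of the $|Q_X|$ shortcuts. All edges of $T_Y[X]$ cost at most $\sigma_l$, so the choice of $l$ gives

$$\sum_Xc(O_X)\le4\delta W+4\delta W+\frac{4W\sigma_{l+4}}{\sigma_{l+3}}\le12\delta W. \tag{9}$$

In the tour, replace each run $\pi$ in a cluster by the direct edge between its ends. By Lemma 4.1 with $\sigma=\sigma_{l+1}$, this edge costs at most

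$$c_{>\sigma_{l+2}}(\pi)+\delta\,c(\pi)+\sigma_{l+1}.$$

There are at most $z+c(\tau)/\sigma_l$ such runs. Hence the last two terms sum to $O(\delta)c^*(G)$.

We have not yet charged the edges of cost at most $\sigma_{l+2}$ in these runs. They form at most $z+c(\tau)/\sigma_{l+2}$ paths, possibly single vertices, which together cover all clusters. In each cluster $X$, join both ends of every such path to a nearest vertex of $Q_X$, and add $O_X$. All odd-degree vertices now lie on $O_X$, so a second copy of part of $O_X$ makes all degrees even. An Euler orientation gives a $0$-route of $X$. The added edges cost at most

$$2\sigma_{l+3}\big(z+c(\tau)/\sigma_{l+2}\big)+2\sum_Xc(O_X)=O(\delta)c^*(G).$$

Finally, for each cluster $X$, let the tour make one detour from the start of a run to the port and back. This costs at most $2(\sigma_{l+3}+c(O_X))$. There are no more clusters than paths above, so by (9) the total is again $O(\delta)c^*(G)$. Skip all other cluster vertices in the tour. Together with the $0$-routes and the edges set aside, we obtain a conforming tour of the claimed cost.

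**Route values.** The edges of an optimal tour inside $U$ cost at most $(z+2)W$. Otherwise we could improve the tour by replacing each of its at most $z$ maximal subpaths in $U$ by one edge of cost at most $W$ and adding a doubled spanning tree of $U$. The same bound holds for $\tau$.

Therefore at most $J$ edges of $\tau$ touch $Z$ or join different pieces. Each of them starts at most one port-to-port trail in a given slab $X$, and each trail contributes at most $1$ to $|j_X|$. The edges set aside contribute $0$. So $|j_X|\le J$. ∎

### Proof of Lemma 5.1

For $j\ge1$, cross each block $j$ times, through $w_1,w_2,\dots$, reusing $w_1$ if $j>J$. Visit every remaining $w_l$ by a round trip from the left joint. This costs $M(j)$ in total. For $j<0$, reverse all edges. For $j=0$, take the route for $j=2$ and reverse its crossings through $w_2$.

For the converse, note that $M$ is non-decreasing on positive integers. Every visit to a vertex $w_l$ either crosses the block at cost $\delta h$ or returns to the same joint at cost at least $\delta a_l$. A block that is crossed $i\ge1$ times therefore costs at least $\delta M(i)$.

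Every block carries net flow $j$. For $j\ne0$, this gives $i\ge|j|$ in each block, and the total cost is at least $M(j)$.

For $j=0$, every block is crossed an even number of times. At most one block is not crossed at all, since a joint between two such blocks could not be reached. The cost is thus at least $(1-\delta)M(2)=(1-\delta)M(0)$. ∎
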